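# Partial reorthogonalization in the joint bidiagonalization process: a counterexample and a reliable variant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial reorthogonalization uses a scalar recurrence to decide when the Lanczos vectors of the joint bidiagonalization (JBD) process must be reorthogonalized. Its accuracy theory assumes that these decisions keep the vectors semiorthogonal. We show that, in the usual model of local errors, this assumption can fail. For every sufficiently small error level $\epsilon$ we construct a matrix pair of order $O(\log(1/\epsilon))$ on which the Simon–Larsen scheme, with its usual thresholds, lets one error of size $\epsilon$ grow into an inner product of constant size. The estimate of that inner product is at most $\epsilon^{3/4}$. The failure occurs with Larsen's deterministic error terms, with probability tending to one with Gaussian terms, and with every safety factor polynomial in the dimension. It also occurs in ordinary Lanczos bidiagonalization. We then give a randomized variant that checks its estimates against the inner products computed during reorthogonalization. Given a bound $\epsilon$ on the local errors, it keeps the two monitored families of vectors semiorthogonal for $k\le10^{-3}/\epsilon$ steps, with any prescribed probability less than one, on every input. The errors may depend on all earlier reorthogonalization decisions.

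## 1 Introduction

The JBD process [14, 7] projects a large pair $\{A,L\}$, with $A\in\mathbb R^{m\times n}$ and $L\in\mathbb R^{p\times n}$, onto a small bidiagonal pair $\{B_k,\widehat B_k\}$. It is used to compute extreme generalized singular values and to solve general-form regularization problems. Write the compact QR factorization as

$$\begin{pmatrix}A\\ L\end{pmatrix}=QR=\begin{pmatrix}Q_A\\ Q_L\end{pmatrix}R .$$

The process carries out the Lanczos bidiagonalizations of $Q_A$ and $Q_L$ without forming $Q$.

Rounding errors destroy the orthogonality of the Lanczos vectors. Following the selective orthogonalization of Parlett and Scott [11], Simon [13] proved that semiorthogonality, meaning orthogonality to about $\sqrt\epsilon$, is enough for an accurate projected matrix. His partial reorthogonalization [12] estimates the inner products by a recurrence in which the unknown rounding errors are simulated. When an estimate passes a threshold $\omega_0$, the new vector is orthogonalized against the offending vector and those neighbors whose estimates exceed a lower threshold $\eta$. Larsen [8] adapted the scheme to bidiagonalization, where it became the basis of PROPACK. Jia and Li [5] carried it over to the JBD process.

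These methods rely on the true inner products being small whenever the estimates are. As far as we know, this has been supported only by experiments. It is taken for granted in [5, Section 4], and the backward error bounds of [1, 2, 10] are expressed in terms of the orthogonality actually attained. The difficulty is that the estimates themselves select the reorthogonalizations. This feedback keeps the estimates bounded, but it need not do the same for any other solution of the recurrence.

In this paper we prove two results.

1. **Partial reorthogonalization can fail** (Theorem 3.1). A single error can produce a loss of orthogonality of constant size, unnoticed by the estimates. No polynomial enlargement of the simulated errors prevents this.
2. **A checked variant is reliable** (Theorem 4.1). We randomize the thresholds, compare each estimate that causes a reorthogonalization with the inner product then computed, and redraw the simulation if the comparison fails. A polynomial safety factor now suffices. With logarithmically many simulated samples, a factor $O(k)$ suffices.

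The first result concerns the scheme with the two safeguards used by Larsen: each batch is reused for the next vector, and each vector is orthogonalized against its predecessor. The pseudocode in [5] omits both, and we do not analyze that shortened version. The example is asymptotic in $\epsilon$, and we make no claim about a particular floating-point format.

Hardt and Woodruff [3] showed in another setting that adaptive use can defeat a randomized linear estimator. Protecting an algorithm's random numbers by adding noise to its decisions is an idea from differential privacy; see Hassidim et al. [4]. Our second result combines this idea with the fact that reorthogonalization measures the true value behind every positive decision.

Section 2 describes the error model and the classical scheme. Section 3 gives the counterexample, Section 4 gives the reliable variant, and Section 5 concludes. Throughout, $\|\cdot\|$ is the 2-norm and $\log$ is the natural logarithm.

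## 2 The JBD process and partial reorthogonalization

Starting from a unit vector $u_1$ and $\tilde v_0=0$, the process computes

$$\alpha_i\tilde v_i=QQ^T\binom{u_i}{0}-\beta_i\tilde v_{i-1},\qquad \beta_{i+1}u_{i+1}=\tilde v_i(1:m)-\alpha_iu_i .$$

A third recurrence produces $\widehat B_k$ and vectors $\hat u_i$. It does not feed back into these two, and as in [5] we do not monitor it.

We interleave the two families by setting

$$q_{2i-1}=\binom{u_i}{0},\quad q_{2i}=\binom{0}{\tilde v_i},\quad \gamma_{2i-1}=\alpha_i,\quad\gamma_{2i}=\beta_{i+1},\quad H=\begin{pmatrix}0&Q_AQ^T\\ QQ_A^T&0\end{pmatrix},$$

with $q_0=0$ and $\gamma_0=0$. Then $\|H\|\le1$. *Step* $t$ computes $q_{t+1}$, for $1\le t\le2k+1$. This vector belongs to the same family as the earlier vectors with indices in

$$I_t=\{s:1\le s<t,\ s\equiv t+1\pmod 2\},\qquad |I_t|\le k .$$

The indices $2i-1$ and $2i$ are called *partners*.

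**Definition 2.1 (error model).** At step $t$ a set $J_t\subseteq I_t$ is chosen, with $t-1\in J_t$ if $t\ge2$. The computed quantities satisfy

$$q'_{t+1}=Hq_t-\gamma_{t-1}q_{t-1}-f_t,\qquad \gamma_tq_{t+1}=q'_{t+1}-\sum_{s\in J_t}c_{st}q_s-f'_t, \tag{2.1}$$

$$\|f_t\|,\|f'_t\|\le\epsilon,\qquad \|q_{t+1}\|=1,\qquad |q_s^Tq_{t+1}|\le\epsilon\quad(s\in J_t).$$

We put $\gamma'_t=\|q'_{t+1}\|$ and assume $\gamma_t,\gamma_t'>0$; otherwise the process stops.

The bound $\epsilon$ covers rounding, the errors of the inner least squares solves, and the distance of $\tilde v_i$ from the range of $Q$. See [6, 9] for these contributions.

Let $\omega_{st}=q_s^Tq_t$ for $1\le s<t$, and $\omega_{st}=0$ otherwise. The vectors are *semiorthogonal* if all $|\omega_{st}|$ are at most

$$\omega_0=\sqrt{\epsilon/(2k+1)} .$$

The next lemma is the recurrence of [12, 8], with the effects of reorthogonalization made explicit.

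**Lemma 2.1.** Let $k\epsilon\le10^{-3}$, let $q_1,\dots,q_t$ be semiorthogonal, and put $h_{st}=q_s^Tq'_{t+1}$. For $s\in I_t$,

$$h_{st}=\gamma_s\omega_{s+1,t}+\gamma_{s-1}\omega_{s-1,t}-\gamma_{t-1}\omega_{s,t-1}+\phi_{st},\qquad|\phi_{st}|\le7\epsilon, \tag{2.2}$$

$$\gamma_t\omega_{s,t+1}=h_{st}+\psi_{st},\qquad |\psi_{st}|\le5\epsilon\qquad(s\notin J_t). \tag{2.3}$$

Moreover, $\gamma_t\ge\gamma_t'-5\epsilon/\omega_0$.

*Proof.* We use induction on $t$, with the additional claims $|c_{st}|\le8\omega_0$ and $\gamma_t\le2$. Note that $8k\omega_0^2\le4\epsilon$. From $q_s^THq_t=q_t^THq_s$ and (2.1) we get (2.2), with

$$\phi_{st}=\sum_{j\in J_s}c_{js}\omega_{jt}+q_t^T(f_s+f_s')-q_s^Tf_t .$$

In particular, $|h_{st}|\le6\omega_0+7\epsilon$. Let $\bar c=\max_s|c_{st}|$. Inner products of (2.1) with $q_{t+1}$ and with $q_s$, $s\in J_t$, give

$$\gamma_t\le1+4\epsilon+k\bar c\epsilon,\qquad \bar c\le6\omega_0+8\epsilon+k\omega_0\bar c+\gamma_t\epsilon .$$

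Since $k\omega_0\le0.023$ and $\epsilon\le0.055\,\omega_0$, the additional claims follow. The inner product with $q_s$, $s\notin J_t$, gives (2.3). Finally, $\gamma_t\ge\gamma_t'-8k\omega_0-\epsilon\ge\gamma'_t-5\epsilon/\omega_0$. ∎

Partial reorthogonalization maintains estimates $w_{st}$ of $\omega_{st}$, replacing $\phi_{st}$ by a simulated term $g_{st}$.

**Algorithm 1 (step $t$ of partial reorthogonalization, $\eta=\epsilon^{3/4}$).**

1. Compute $q'_{t+1}$. For $s\in I_t\setminus\{t-1\}$ compute
$$w'_{s,t+1}=(\gamma_sw_{s+1,t}+\gamma_{s-1}w_{s-1,t}-\gamma_{t-1}w_{s,t-1}+g_{st})/\gamma'_t. \tag{2.4}$$
2. Find the *batches*. These are the maximal runs of consecutive elements of $I_t\setminus\{t-1\}$ on which $|w'_{s,t+1}|>\eta$ and which contain an index with $|w'_{s,t+1}|>\omega_0$.
3. Let $J_t$ consist of these batches, the partners of the indices in the batches of step $t-1$, and $t-1$. Orthogonalize and normalize to obtain $q_{t+1}$.
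4. For $s\in J_t$, reset $w_{s,t+1}$ to a value of roundoff size. Otherwise set $w_{s,t+1}=w'_{s,t+1}$.

**Definition 2.2.** The estimates of a run are *admissible of order $\chi$* if all $g_{st}$ and all reset values have modulus at most $k^\chi\epsilon$, and $\gamma_t'|w'_{s,t+1}|\ge k^{-\chi}\epsilon$ throughout (2.4).

Larsen gives $g_{st}$ the sign of the sum to which it is added. If $k^{-\chi}\epsilon\le|g_{st}|\le k^\chi\epsilon$ and the resets obey the bound, this rule is admissible. Simon uses Gaussian terms and resets. If their standard deviations lie in $[\epsilon,k^{\chi-1}\epsilon]$ and $\chi\ge3$, a union bound shows that this rule is admissible with probability $1-O(1/k)$.

## 3 A matrix pair on which partial reorthogonalization fails

Let $P$ and $C_0$ be large absolute constants and $\theta$ a small one. Put

$$k=\lceil C_0\log(1/\epsilon)\rceil,\qquad b=\epsilon^{1/5},\qquad\mu=\epsilon^{1/50},\qquad d=\sqrt{\theta/k},$$

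$$a_1=\tfrac12,\qquad(a_2,\dots,a_8)=b\left(1,\ \mu,\ \sqrt{P+1},\ \sqrt2,\ \tfrac{\sqrt3}{2},\ d,\ \mu\right),\qquad a_s=b\quad(s\ge9). \tag{3.1}$$

Let $A$ be the lower bidiagonal matrix of order $k+1$ with diagonal $a_1,a_3,\dots$ and subdiagonal $a_2,a_4,\dots$. Let $L=(I-A^TA)^{1/2}$, so that $Q_A=A$. Start the process from the first coordinate vector.

Denote the exact vectors $q_t$ by $e_t$. In this orthonormal basis, $H$ acts as the tridiagonal matrix with zero diagonal and off-diagonal entries $a_s$. We perform every operation exactly, except for the single error

$$f_{t_*}=-b\epsilon\,e_7,\qquad t_*=4\lceil k/4\rceil. \tag{3.2}$$

Thus one entry of one vector $u_i$ is changed by about $\epsilon$.

**Theorem 3.1.** There are absolute constants $P,\theta,C_0,c>0$ with the following property. Fix any $\chi$, and let $\epsilon$ be sufficiently small in terms of $\chi$. In every run of Algorithm 1 on (3.1)–(3.2) whose estimates are admissible of order $\chi$, there is an $i\le k$ with

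$$|u_4^Tu_{i+1}|\ge c,$$

although the estimate of this inner product has modulus at most $\epsilon^{3/4}$.

The positions $1,2,3$ will cause a batch every four steps. The estimate at position $5$ decides whether that batch is extended, and this decision regulates the estimate at position $7$. Position $8$ slowly builds up a term that pushes the estimate at position $7$ down. The threshold rule compensates by allowing more amplification. The true error is created later, lacks that term, and grows exponentially.

We write $X\lesssim Y$ if $|X|\le k^C|Y|$ with $C$ depending only on $\chi$, and $X\approx Y$ if also $Y\lesssim X$. Such factors are negligible against any power of $\epsilon$. Constants in $O(\cdot)$ depend only on $P$, except in explicit expansions in $P$, where they are absolute. The symbol $o(1)$ refers to $\epsilon\to0$.

By induction, the computed vectors have the form

$$q_t=\pi_te_t+z_t,\qquad\pi_t=\sqrt{1-\|z_t\|^2},\qquad\gamma_t\pi_{t+1}=a_t\pi_t, \tag{3.3}$$

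where $z_t=\sum_{s\in I_{t-1}}z_{st}e_s$, and $z_t=0$ for $t\le t_*$. Put $\zeta_t=\max(\epsilon,\|z_1\|,\dots,\|z_t\|)$.

For $t\ge4$ divisible by four, steps $t,\dots,t+3$ form the *period* from time $t$ to time $t+4$. A period is *short* if its only batch is $\{1,3\}$, and *long* if its only batch is $\{1,3,5\}$, in both cases found at step $t+2$. Step $t+3$ then treats the partners $\{2,4\}$ or $\{2,4,6\}$.

Consider any solution of $z_{j+1}=b^{-1}Hz_j-z_{j-1}$ with $z_{4,t}=0$. Define its *state* at time $t$ by

$$(U,V,x,y)=\left(\sqrt{2/3}\,z_{5,t-1},\ \tfrac{2}{\sqrt3}z_{6,t},\ z_{7,t-1},\ d\,z_{8,t}\right).$$

If the two links of size $\mu$ are dropped, four steps give

$$\begin{aligned}U'&=V-U,& x'&=\tfrac34V+y-x,& V'&=2U'+x'-V,& y'&=d^2x'-y,\\ U''&=V'+PU',& x''&=\tfrac34V'+y'-x',& V''&=2U''+x''-V',& y''&=d^2x''-y'.\end{aligned} \tag{3.4}$$

The term $PU'$ arises by eliminating position $4$. The matrix of this map is

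$$M=\begin{pmatrix}-P-2&P+\frac74&-1&1\\ -2P-\frac72&2P+\frac{37}{16}&-\frac34&-\frac14\\ -\frac32&\frac9{16}&\frac14&-\frac54\\ 0&0&0&1\end{pmatrix}+O(d^2). \tag{3.5}$$

A long period also replaces $U''$ and $V''$ by zero, which does not affect $x''$ or $y''$.

Two lemmas show that both the true errors and the estimates follow this model. They are proved in the Appendix. Let $\Pi_j$ set the coordinates in $J_j\setminus\{j-1\}$ to zero.

**Lemma 3.1.** Let $j\ge9$. Suppose that $J_4,\dots,J_{j-1}$ follow the pattern of short and long periods and that $\zeta_j$ is sufficiently small. Then $\gamma'_j$ and $\gamma_9,\dots,\gamma_{j-1}$ equal $b(1+O(\zeta_j^2))$. If $j>t_*$ and $J_j$ also follows the pattern, then

$$z_{j+1}=\Pi_j(b^{-1}Hz_j-z_{j-1})+O(\zeta_j^2),$$

and $z_{j+1}$ vanishes at positions $1,2,3$ and on $J_j\setminus\{j-1\}$.

Normalize the estimates as $\bar w=\sqrt{3/2}\,w/\eta$. Let $S_t$ be the state of $\bar w$ for $t\ge12$, and put $S_8=(U_0,0,0,0)$ with $U_0=-\sqrt{2/3}\,\bar w_{5,9}$. Call a time $t\ge8$ divisible by four *good* if

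- all earlier periods are short or long;
- $\|S_8\|,\dots,\|S_t\|\le10$;
- $\sum_{j\le t}(t+1-j)\zeta_j^2\le c_1$, where $c_1$ is a small constant depending on $P$.

**Lemma 3.2.** Time $8$ is good, and $U_0\approx\epsilon^{0.03}$. If $t\le 2k-2$ is good, there is a vector

$$(U^*,V^*,x^*,y^*)=MS_t+O(\zeta_t^2+\epsilon^{0.035})$$

with the following properties.

1. If $|U^*|\le1$, the next period is short and $S_{t+4}=(U^*,V^*,x^*,y^*)$.
2. If $|U^*|>1$ and $|x^*|\le\sqrt{3/2}$, it is long and $S_{t+4}=(0,0,x^*,y^*)+O(\epsilon^{0.035})$.

We also use a standard bound. If $T$ is symmetric with $\|T\|\le2$, and $v_{j+1}=Tv_j-v_{j-1}+F_j$ starts from two zero vectors, then

$$\|v_i\|\le\sum_{j<i}(i-j)\|F_j\|. \tag{3.6}$$

Indeed, the propagators are Chebyshev polynomials of the second kind in $T/2$.

*Proof of Theorem 3.1.* We choose $P$, then $\theta$, then a small constant $\rho_*$, and then $C_0$.

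**The first long period.** For $d=0$, the leading $3\times3$ block of $M$ is $P(1,2,0)^T(-1,1,0)$ plus a matrix independent of $P$. Hence, for large $P$ and small $d$, the matrix $M$ has a simple eigenvalue $\Lambda=P+O(1)$, and its other eigenvalues have modulus less than $\Lambda/3$. The left eigenvector has first entry bounded away from zero. By the third row of (3.5), the right eigenvector is

$$v=\left(1,\ 2+O(P^{-1}),\ -\tfrac{3}{8P}+O(P^{-2}),\ 0\right)+o(1).$$

Before $t_*$ we have $\zeta_t=\epsilon$. As long as the preceding periods are short, Lemma 3.2 shows that the tested vector in the $j$th period after time $8$ is

$$\Lambda^jU_0\left(c_2v+O(2^{-j})+o(1)\right),$$

with $c_2$ bounded away from zero. Since $U_0\approx\epsilon^{0.03}$, the first $j$ with $|U^*|>1$ tends to infinity and is at most $\log(1/\epsilon)$. At that moment $1<|U^*|\le\Lambda+o(1)$. The period is therefore long, and it leaves a state $(0,0,x,0)+o(1)$ with

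$$\frac1{3P}\le|x|\le\frac12. \tag{3.7}$$

**The estimates stay bounded.** Call the stretch from the end of one long period to the end of the next a *cycle*. For $d=0$, powers of $M$ act on $(0,0,x,y)$ as follows.

| Periods | First entry | Third entry |
|---|---|---|
| $1$ | $-x+y$ | $\frac14x-\frac54y$ |
| $2$ | $(\frac P4+\frac7{16})x-(\frac{5P}4+\frac3{16})y$ | $\frac{73}{64}x-\frac{205}{64}y$ |
| $3$, for $y=0$ | $(\frac{P^2}4+O(P))x$ | $(-\frac{3P}{32}+O(1))x$ |

Put $\mathcal I=[4.5/P,\ 6/5]$, and note that $6/5<\sqrt{3/2}$. Starting from (3.7), the first period is short. If the second is long, the new $|x|$ lies between $\frac{73}{16}(P+\frac74)^{-1}-o(1)$ and $0.6$. Otherwise $|x|\le4/P$, the third period is long, and the new $|x|$ lies in $[1/33,1/2]$. In both cases $|x|\in\mathcal I$ and $y=o(1)$. Negating all estimates changes no decision, so we may assume $x>0$.

Let this cycle end at $t_0$ and the later ones at $t_1,t_2,\dots$. Let $x_l,y_l$ be the last two entries of $S_{t_l}$. Suppose that $x_l\in\mathcal I$, $|y_l|\le6\theta$, $\zeta_{t_l}^2\le\theta$, and the times in question are good. Up to $O(\theta)$, the first two tested values are $-x_l$ and $(\frac P4+\frac7{16})x_l\ge\frac98$. The next cycle therefore has $\tau\in\{1,2\}$ periods.

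- If $\tau=1$, then $x_l\ge1-O(\theta)$, and $x_{l+1}\in[1/5,1/3]$.
- If $\tau=2$, then $x_l\le1+O(\theta)$, and $x_l\le x_{l+1}\le1.15$.

Thus $x_{l+1}\in\mathcal I$, and position $7$ does not enter a batch. All states met so far have norm at most $10$. Put

$$(\lambda_1,\nu_1)=\left(\tfrac14,\tfrac54\right),\qquad(\lambda_2,\nu_2)=\left(\tfrac{73}{64},\tfrac{205}{64}\right).$$

The table and the identity $y''=y+d^2(x''-x')$ give

$$x_{l+1}=\lambda_\tau x_l-\nu_\tau y_l+O(d^2+\zeta_{t_l}^2), \tag{3.8}$$

$$y_{l+1}=y_l+d^2\left(\nu_\tau x_l+O(\theta)\right)+O(\zeta_{t_l}^2). \tag{3.9}$$

Apart from its last term, the increment in (3.9) lies in $[d^2/P,\ 5d^2]$. There are at most $k$ cycles in all, and $kd^2=\theta$. Hence our suppositions hold by induction up to the first $t_{l_*}>t_*$, since $\zeta_{t_{l_*}}=O(\epsilon)$ by Lemma 3.1.

For large $C_0$, at least $k/10$ cycles precede $t_*$. Consequently

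$$y_{l_*}\ge2y_*,\qquad y_*:=\theta/(30P).$$

**The true error grows.** Put

$$X_l=z_{7,t_l-1},\qquad\rho_l=|X_l|/x_l .$$

The error (3.2) acts like the state $(0,0,-\epsilon,0)$ at time $t_*$. Since $t_{l_*}-t_*\in\{4,8\}$, the table shows that $\rho_{l_*}$ lies between two positive constant multiples of $\epsilon$.

Let $R_l$ be the largest norm, up to time $t_l$, of the part of $z_t$ at positions $8,9,\dots$. Then $R_{l_*}=O(d\epsilon)\le\rho_{l_*}$. We prove by induction on $l\ge l_*$ that, as long as $\rho_l\le\rho_*$,

$$\rho_{l+1}\ge(1+y_*/2)\rho_l,\qquad R_{l+1}\le\rho_l,\qquad \zeta_{t_{l+1}}\le C_1\rho_l, \tag{3.10}$$

where $C_1$ depends only on $P$.

At the end of a long period, $z_{t_l-1}$ and $z_{t_l}$ vanish at positions $1,\dots,6$. Since $R_l\le\rho_l$, both have norm at most $3\rho_l$. Lemma 3.1 then bounds $z$ by $C_1\rho_l$ during the next eight steps, for as long as the pattern continues. The geometric growth already established gives, at these times,

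$$\sum_{j\le t}\zeta_j^2=O(\rho_*^2/y_*),\qquad\sum_{j\le t}(t+1-j)\zeta_j^2=O(\rho_*^2/y_*^2).$$

For small $\rho_*$ these times are therefore good, and (3.9) keeps $y_*\le y_l\le6\theta$. The preceding analysis of a cycle applies, so the pattern does continue. This proves the last bound in (3.10).

By (3.8), $x_{l+1}\le\lambda_\tau x_l-y_*$. By Lemma 3.1, positions $4,\dots,7$ of the true error follow (3.4) with $y=y'=0$, up to $O((d+\rho_l)\rho_l)$. Hence

$$X_{l+1}=\lambda_\tau X_l+O((d+\rho_l)\rho_l).$$

Dividing by $x_{l+1}\in\mathcal I$, we obtain

$$\rho_{l+1}\ge\rho_l\left(1+\tfrac56y_*-O(d+\rho_*)\right)\ge(1+y_*/2)\rho_l .$$

Finally, apply (3.6) at positions $8,9,\dots$, treating the links $d$ and $\mu\le d$ as forcing terms. This gives

$$R_{l+1}\le O(1)\sum_{i=l_*}^{l}(l+1-i)(d+\rho_i)\rho_i\le O(y_*^{-2})(d+\rho_*)\rho_l\le\rho_l ,$$

and completes the induction.

By (3.10), $\rho_l$ exceeds $\rho_*$ within $O(\log(1/\epsilon)/y_*)$ cycles. For large $C_0$, this happens at a time $t_l\le2k+2$. Writing $t_l=2i+2$, we have

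$$|u_4^Tu_{i+1}|=|X_l|\ge4.5\rho_*/P=:c,\qquad |w_{7,2i+1}|=\sqrt{2/3}\,\eta\,x_l\le\eta.\qquad∎$$

**Corollary 3.1.** In Theorem 3.1, some entry of $B_i$ differs by at least $c^2\epsilon^{1/5}/(4k)$ from the corresponding entry of the Ritz–Galerkin projection of $Q_A$, taken in the Gram–Schmidt bases of the computed vectors.

*Proof.* By (3.3), these bases consist of the exact vectors, so the projection has entries $a_t$. Also $\prod_{t=t_*}^{2i}(\gamma_t/b)=1/\pi_{2i+1}\ge e^{c^2/2}$. One of these at most $2k$ factors is at least $1+c^2/(4k)$. ∎

Under semiorthogonality, this difference would be of order $\epsilon$ [5, Theorem 3.3].

**Remark 3.1.** Since $Q_A=A$, both statements also hold for the Lanczos bidiagonalization of $A$. There is no near-breakdown at the level $\sqrt\epsilon$, because every $a_s$ is at least $\epsilon^{0.22}$. The matrix $A$ is ill conditioned, but every $\tilde v_i$ lies exactly in the range of $Q$. The failure is therefore unrelated to the drift from that range studied in [5, 6].

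## 4 The JBD process with checked partial reorthogonalization

We now let the algorithm test its own estimates. Fix a number $r\ge1$ of samples and a failure probability $\delta\in(0,1)$. Put

$$N=2k(k+1),\quad\kappa=\frac13\left(\frac{\delta}{2N^2}\right)^{2/r},\quad\vartheta=\frac1{\sqrt{8\log(4N/\delta)}},\quad K=\frac{\sqrt{2N/r}}{\vartheta\kappa},$$

and choose

$$\sigma\ge9\sqrt N\,\epsilon/\kappa. \tag{4.1}$$

The estimates are now vectors in $\mathbb R^r$. With independent $g_{st},g'_{st}\sim\mathcal N(0,I_r)$, we imitate (2.2) and (2.3) by

$$\begin{aligned}\hat h_{st}&=\gamma_sw_{s+1,t}+\gamma_{s-1}w_{s-1,t}-\gamma_{t-1}w_{s,t-1}+\sigma g_{st},\\ w_{s,t+1}&=\begin{cases}\sigma g'_{st},&s\in J_t,\\ (\hat h_{st}+\sigma g'_{st})/\gamma_t,&s\notin J_t.\end{cases}\end{aligned} \tag{4.2}$$

A *test* of index $s$ at level $\ell>0$ proceeds as follows.

- Draw a new $\xi\sim\mathcal N(1,\vartheta^2)$. The test is *positive* if $\|\hat h_{st}\|/\sqrt r>\xi\gamma'_t\ell$.
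- If it is positive, evaluate $q_s^Tq'_{t+1}$ to obtain a bound $\bar h_{st}$ with $|h_{st}|\le\bar h_{st}\le|h_{st}|+2\epsilon$. Here we assume that inner products are computed to within $\epsilon$.
- If it is positive and $\|\hat h_{st}\|/\sqrt r\le\xi K\bar h_{st}$, raise an *alarm*. Redraw all $g,g'$ used so far and recompute (4.2) from the stored coefficients and index sets. Earlier decisions, including this one, remain in force.

**Algorithm 2 (step $t$ of checked partial reorthogonalization, any $\eta>0$).**

1. Compute $q'_{t+1}$, draw the $g_{st}$, and form the $\hat h_{st}$.
2. Test every $s\in I_t\setminus\{t-1\}$ at level $\omega_0/3$.
3. Extend each positive index in both directions while the tests at level $\eta$ are positive, testing no index twice at this level. The maximal runs of positive indices are the batches.
4. Form $J_t$ as in Algorithm 1. If $\gamma_t'<20\epsilon/\omega_0$, take $J_t=I_t$ instead.
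5. Orthogonalize and normalize. Then draw the $g'_{st}$ and form the $w_{s,t+1}$.

Every inner product used in a check is one that classical Gram–Schmidt computes anyway. The simulation costs $O(rk)$ scalar operations per step and $O(rk^2)$ per alarm. An alarm involves no Lanczos vector and no least squares solve.

**Theorem 4.1.** Let $k\epsilon\le10^{-3}$. Suppose that the errors in Definition 2.1 and in the computed inner products are arbitrary functions of the input and of the index sets already chosen, and that the scalar simulation is evaluated exactly. Then, for every pair $\{A,L\}$ and every starting vector, Algorithm 2 satisfies

$$|u_i^Tu_j|\le\omega_0,\qquad|\tilde v_i^T\tilde v_j|\le\omega_0\qquad(1\le i<j\le k+1)$$

with probability at least $1-\delta$.

For $r=1$, the safety factor $\sigma/\epsilon$ may be taken polynomial in $k/\delta$. For $r=\lceil\log_2(2N^2/\delta)\rceil$ we have $\kappa\ge1/12$ and $K=O(k)$, and we may take $\sigma=O(k\epsilon)$.

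The vectors $\hat h_{st}$ need not be Gaussian, because the coefficients in (4.2) depend on earlier tests. The following lemma supplies the lower tail bound that we need despite this dependence.

**Lemma 4.1.** Consider a procedure that draws a bounded number of independent vectors $g_j\sim\mathcal N(0,I_r)$ and makes at most $N$ tests, subject to these rules.

- Before $g_j$ is drawn, a number $\phi_j$ is fixed. Always $\sum_j\phi_j^2\le\Phi^2$.
- Before test $l$, coefficients $\lambda_{lj}$ of the vectors already drawn are fixed. They define $h_l=\sum_j\lambda_{lj}\phi_j$ and $\hat h_l=\sigma\sum_j\lambda_{lj}g_j$. A positive threshold $\Theta_l\ge K|h_l|$ is also fixed.
- Test $l$ is positive if $\|\hat h_l\|/\sqrt r>\xi_l\Theta_l$, for a new $\xi_l\sim\mathcal N(1,\vartheta^2)$.
- All fixed quantities, the order of events, and the decision to stop depend only on the outcomes of earlier tests.

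If $\Phi^2/\sigma^2+N/(r\vartheta^2K^2)\le\kappa^2$, then for every $l$,

$$\mathbb P\left(\text{test }l\text{ is made and }\|\hat h_l\|<\sqrt r\,|h_l|\right)\le(3\kappa)^{r/2}.$$

*Proof.* Call this event $E$. We shift the random variables so that the estimates move but no decision changes.

For $a\in\mathbb R^r$, let $\mathbb P_a$ be the law obtained by drawing $g_j$ with mean $a\phi_j/\sigma$ and $\xi_i$ with mean $1+\Delta_i$, where

$$\Delta_i=\frac{\|\hat h_i\|-\|\hat h_i-ah_i\|}{\sqrt r\,\Theta_i},\qquad|\Delta_i|\le\frac{\|a\|}{K\sqrt r}.$$

Each mean is known before the corresponding draw. Under $\mathbb P_a$, the variables $g_j^0=g_j-a\phi_j/\sigma$ and $\xi_i^0=\xi_i-\Delta_i$ therefore have the original law. The estimates formed from them are $\hat h_i^0=\hat h_i-ah_i$, and

$$\|\hat h_i\|/\sqrt r>\xi_i\Theta_i\iff\|\hat h_i^0\|/\sqrt r>\xi_i^0\Theta_i .$$

By induction, the outcomes are exactly those of the procedure driven by $g^0,\xi^0$. Hence

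$$\mathbb P_a(E)=\mathbb P\left(\text{test }l\text{ is made and }\|\hat h_l+ah_l\|<\sqrt r\,|h_l|\right).$$

For each realization, the set of $a$ satisfying the last condition is empty or a ball of radius $\sqrt r$. The average of $\mathbb P_a(E)$ over $\|a\|\le\tau\sqrt r$ is thus at most $\tau^{-r}$.

Let $Z_i$ be the standardized scalar Gaussian draws and $m_i$ their mean shifts. Then $\sum m_i^2\le\kappa^2\|a\|^2$, and the Cameron–Martin density is

$$D=\frac{d\mathbb P_a}{d\mathbb P}=\exp\left(\sum m_iZ_i-\tfrac12\sum m_i^2\right).$$

Successive integration gives $\mathbb E\exp(-\sum m_iZ_i-\frac12\sum m_i^2)=1$, so $\mathbb ED^{-1}\le e^{\kappa^2\|a\|^2}$. By the Cauchy–Schwarz inequality,

$$\mathbb P(E)^2\le\mathbb P_a(E)\,e^{\kappa^2\|a\|^2}.$$

Averaging over the ball with $\tau=1/(\sqrt2\kappa)$ yields $\mathbb P(E)^2\le(\sqrt{2e}\,\kappa)^r\le(3\kappa)^r$. ∎

*Proof of Theorem 4.1.* There are $N/2$ pairs $(s,t)$ and at most $N$ tests. The alarms divide the tests into at most $N$ *epochs*, a test that raises an alarm being the last of its epoch.

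Condition on the history at the start of an epoch, before its simulation is drawn, and suppose that the vectors are still semiorthogonal. Consider an auxiliary continuation that never redraws, stops as soon as semiorthogonality fails, and uses the threshold

$$\Theta=\max(\gamma'_t\ell,\ K\bar h_{st})$$

in every test. This continuation is used only in the proof, so it may consult $\bar h_{st}$ at all tests.

By Lemma 2.1, the true quantities satisfy (4.2) after the following replacements: $\sigma g_{st}$ by $\phi_{st}$, and $\sigma g'_{st}$ by $\psi_{st}$ if $s\notin J_t$ or by $\omega_{s,t+1}$ if $s\in J_t$. Each of these numbers is determined by the test outcomes preceding the corresponding draw. Their squares sum to at most

$$\Phi^2=(49+25)\epsilon^2N/2=37N\epsilon^2 .$$

By (4.1) and the definition of $K$, Lemma 4.1 applies to the auxiliary continuation.

Drive Algorithm 2 and this continuation by the same random numbers. A negative test of Algorithm 2 is negative in the continuation. A positive test without an alarm is positive there. The two therefore have the same $h_{st}$ and $\hat h_{st}$ at every test of the epoch, including the last.

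Sum the bound of Lemma 4.1 over tests and epochs. Except with probability $N^2(3\kappa)^{r/2}=\delta/2$, every test made while the vectors are semiorthogonal satisfies

$$|h_{st}|\le\|\hat h_{st}\|/\sqrt r. \tag{4.3}$$

Except with probability $2Ne^{-1/(8\vartheta^2)}=\delta/2$, all $\xi$ lie in $[1/2,3/2]$.

Assume both events, and let $q_1,\dots,q_t$ be semiorthogonal. If $s\in J_t$, then $|\omega_{s,t+1}|\le\epsilon$. If $s\in I_t\setminus J_t$, its test at level $\omega_0/3$ was negative, so (4.3) gives $|h_{st}|\le\gamma'_t\omega_0/2$. Also $\gamma'_t\ge20\epsilon/\omega_0$. Lemma 2.1 now yields

$$\gamma_t|\omega_{s,t+1}|\le\tfrac12\gamma'_t\omega_0+5\epsilon\le\tfrac34\gamma'_t\omega_0\le\gamma_t\omega_0 .$$

The theorem follows by induction on $t$. ∎

A larger safety factor limits the number of alarms.

**Theorem 4.2.** In addition to the assumptions of Theorem 4.1, suppose that

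$$\sigma\ge20K\sqrt N\,\epsilon\,(N^{2\nu}/\delta)^{1/r}$$

for an integer $\nu\ge1$. With probability at least $1-2\delta$, the vectors are semiorthogonal and there are at most $Y/\nu$ alarms, where $Y$ is the total number of batches.

*Proof.* Condition on the start of an epoch, at step $t'$. Fix a pair $(s,t)$ and a possible list of fewer than $\nu$ batches for steps $t',\dots,t-1$. There are at most $N^{2\nu-1}$ such choices.

Each choice determines the coefficient vector $\lambda$ of $\hat h_{st}$ as a combination of the vectors $\sigma g,\sigma g'$. We have $\|\lambda\|\ge1$, and under semiorthogonality

$$\bar h_{st}\le(\Phi+2\epsilon)\|\lambda\|\le8\sqrt N\,\epsilon\|\lambda\| .$$

For this fixed $\lambda$, the combination has law $\mathcal N(0,\sigma^2\|\lambda\|^2I_r)$. An alarm with $\xi\le3/2$ requires its norm to be at most $12K\sqrt{Nr}\,\epsilon\|\lambda\|$. A standard Gaussian vector satisfies $\mathbb P(\|g\|\le x\sqrt r)\le(\sqrt e\,x)^r$, so this has probability at most $\delta N^{-2\nu}$.

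Take a union bound over choices and epochs, and intersect with the events in the preceding proof. With probability at least $1-2\delta$, every epoch that starts at step $t'$ and ends with an alarm at step $t$ has at least $\nu$ batches in steps $t',\dots,t-1$. These ranges of steps are disjoint. ∎

With the logarithmic choice of $r$ above, $\sigma=O(2^\nu k^2\epsilon)$ suffices.

## 5 Conclusion

We have shown that the Simon–Larsen scheme does not guarantee semiorthogonality in the usual error model, either for the JBD process or for Lanczos bidiagonalization. In our example the threshold rule chooses a sequence of reorthogonalizations that stabilizes the estimates and amplifies the true error. Checking the estimates against the Gram–Schmidt inner products, with randomized thresholds, gives a scheme that maintains semiorthogonality with high probability on every input.

The proof of the counterexample needs $\epsilon$ far below the IEEE unit roundoff. The constants in Section 4 are worst-case values and may be too conservative in double precision. We have not bounded the total reorthogonalization work of Algorithm 2, and we report no numerical experiments.

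## Appendix: Proofs of Lemma 3.1 and Lemma 3.2

*Proof of Lemma 3.1.* The claim about $\gamma_9,\dots,\gamma_{j-1}$ follows from (3.3). The case $j\le t_*$ is immediate, so let $j>t_*$. By induction, $z_j$ and $z_{j-1}$ vanish at positions $1,2,3$. Hence $\|Hz_j\|=O(b\zeta_j)$. We have

$$q'_{j+1}=b(\pi_je_{j+1}+v)+(b-\gamma_{j-1})q_{j-1},\qquad v=(\pi_j-\pi_{j-1})e_{j-1}+b^{-1}Hz_j-z_{j-1}.$$

Since $v\perp e_{j+1}$ and $\|v\|=O(\zeta_j)$, it follows that $\gamma'_j=b(1+O(\zeta_j^2))$.

The relation $q_j\perp q_{j-2}$ gives $z_{j-2,j}=O(\zeta_j^2)$, and therefore $e_{j-1}^Tv=O(\zeta_j^2)$. The vectors indexed by $J_j\setminus\{j-1\}$ are among $e_1,\dots,e_6$. Exact orthogonalization thus gives

$$\gamma_jq_{j+1}=b\left(\pi_je_{j+1}+\Pi_jv-\beta\,\Pi_jq_{j-1}\right),\qquad\beta=\frac{(\Pi_jq_{j-1})^Tv}{\|\Pi_jq_{j-1}\|^2}=O(\zeta_j^2).$$

Normalizing proves the recurrence for $z_{j+1}$ and its vanishing on $J_j\setminus\{j-1\}$.

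Positions $1,2$ receive no contribution. Position $3$ receives one only if $z_{4,j}\ne0$. By parity and the reset of position $4$ in every period, this requires $j\equiv2\pmod4$, and then $3\in J_j$. ∎

*Proof of Lemma 3.2.* We argue by induction on the steps. At step $j$, Lemma 3.1 controls all coefficients in (2.4) before $J_j$ is chosen. It also gives $\zeta_j=O(\zeta_t)$ during the current period. The coefficients with indices at most $8$ are exact.

*Positions $1,2,3$.* At the start $t$ of a period, the latest estimates at positions $1,\dots,4$ are zero or reset values. The induction hypothesis gives $w_{4,j}\lesssim\eta$. By admissibility and (2.4), successively,

$$w_{1,t+1}\approx\frac\epsilon{a_t},\quad w_{3,t+1}\lesssim\frac\epsilon{a_t},\quad w_{2,t+2}\approx\frac\epsilon{a_tb},\quad w'_{1,t+3}\approx\frac\epsilon{a_tb^2},\quad w'_{3,t+3}\approx\frac\epsilon{a_tb},\quad w'_{2,t+4}\lesssim\frac\epsilon{a_tb}.$$

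The first relation uses the lower bound in Definition 2.2. In each of the other relations $\approx$, one term dominates the rest by a power of $\epsilon$.

For $t\ne8$, the three sizes occurring here are $\epsilon^{0.8}$, $\epsilon^{0.6}$ and $\epsilon^{0.4}$. For $t=8$, they are $\epsilon^{0.78}$, $\epsilon^{0.58}$ and $\epsilon^{0.38}$. Thus only $w'_{1,t+3}$ exceeds $\omega_0$ in modulus, and $|w'_{3,t+3}|>\eta$.

*The start.* The period from time $4$ to time $8$ is short. Since $5\in J_6$ and $6\in J_7$, all estimates $w_{s,7}$ and $w_{s,8}$ are reset. Step $8$ divides by $b\mu$, so admissibility gives $w_{5,9}\approx\epsilon^{0.78}$, that is, $U_0\approx\epsilon^{0.03}$. The entry $w_{7,9}$ is reset. Our definition of $S_8$ reproduces these values in (3.4), up to the reset values.

*Positions $9,10,\dots$.* Extend the estimates by zero beyond their range of definition. The reset of position $j-1$ at step $j$ is then a forcing term of negligible size, because the unforced recurrence there involves only the previous reset value $w_{j-2,j}$.

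Let $W$ be the largest norm so far of this part of $\bar w$. Apply (3.6) with $T$ the tridiagonal matrix with zero diagonal and unit off-diagonal entries. The forcing consists of

- simulated terms and resets, which are $\lesssim\epsilon/(b\eta)=\epsilon^{0.05}$;
- the input $\mu\bar w_{8,j}=O(\mu/d)$;
- coefficient perturbations of size $O(\zeta_j^2W)$.

At a good time, the last terms contribute at most $O(c_1)W\le W/2$. Hence $W\lesssim\mu$.

*Positions $4,\dots,8$.* The simulated terms are $\lesssim\epsilon^{0.05}$. The input from position $3$ is $\lesssim\mu\epsilon^{0.03}$, because its large value is reset before it is used. The input from position $9$ is $\lesssim\mu^2=\epsilon^{0.04}$. All three are $O(\epsilon^{0.035})$.

For $j\ge10$, the only other changes to (3.4) come from the scalar factors $b/\gamma'_j$ and $\gamma_{j-1}/\gamma'_j$, which are $1+O(\zeta_t^2)$. For $j=9$, the second factor multiplies only reset values. So the state follows (3.4) up to $O(\zeta_t^2+\epsilon^{0.035})$.

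Since $\|S_t\|\le10$, positions $4,\dots,7$ of $\bar w$ remain $O(1)$ during the period, and position $8$ remains $O(1/d)$. These are the bounds used above, and their constants do not depend on $t$. In particular, no position beyond $3$ can start a batch.

The single batch of the period therefore contains $1$ and $3$. It extends to $5$ exactly when $|U^*|>1$, and further to $7$ only if also $|x^*|>\sqrt{3/2}$. This proves both cases. ∎

## References

1. Barlow, J.L.: Reorthogonalization for the Golub–Kahan–Lanczos bidiagonal reduction. Numer. Math. 124, 237–278 (2013)
2. Daužickaitė, I., Freitag, M.A., Gürol, S., Lawless, A.S., Ramage, A., Scott, J.A., Tabeart, J.M.: Revisiting the role of reorthogonalisation in LSQR. arXiv:2611.30626
3. Hardt, M., Woodruff, D.P.: How robust are linear sketches to adaptive inputs? Proc. STOC (2013)
4. Hassidim, A., Kaplan, H., Mansour, Y., Matias, Y., Stemmer, U.: Adversarially robust streaming algorithms via differential privacy. Proc. NeurIPS (2020)
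5. Jia, Z., Li, H.: The joint bidiagonalization process with partial reorthogonalization. arXiv:2001.04402
6. Jia, Z., Li, H.: The joint bidiagonalization method for large GSVD computations in finite precision. arXiv:1912.08505
7. Kilmer, M.E., Hansen, P.C., Español, M.I.: A projection-based approach to general-form Tikhonov regularization. SIAM J. Sci. Comput. 29, 315–330 (2007)
8. Larsen, R.M.: Lanczos bidiagonalization with partial reorthogonalization. Technical report, Department of Computer Science, Aarhus University (1998)
9. Li, H.: The joint bidiagonalization of a matrix pair with inaccurate inner iterations. arXiv:2303.06943
10. Li, H., Tan, G., Zhao, T.: Backward error analysis of the Lanczos bidiagonalization with reorthogonalization. arXiv:2210.10297
11. Parlett, B.N., Scott, D.S.: The Lanczos algorithm with selective orthogonalization. Math. Comp. 33, 217–238 (1979)
12. Simon, H.D.: The Lanczos algorithm with partial reorthogonalization. Math. Comp. 42, 115–142 (1984)
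13. Simon, H.D.: Analysis of the symmetric Lanczos algorithm with reorthogonalization methods. Linear Algebra Appl. 61, 101–131 (1984)
14. Zha, H.: Computing the generalized singular values/vectors of large sparse or structured matrix pairs. Numer. Math. 72, 391–417 (1996)
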